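# Model Reuse with Short Specifications: Trading Bits for Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A user's task is a mixture of tasks that $c$ providers have already solved. If each provider describes her $n$ training examples in only $B$ bits, how well can a user with $N$ unlabeled points send each input to the right model? We answer this question for tasks that are separated with a margin by kernel functions of bounded norm, allowing public randomness and unlimited computation. For fixed $c$ and norm bound, and $B$ at least polylogarithmic in $n$, the worst-case excess risk is at most a polylogarithm of $n$ times
$$\frac1n+\frac1{\sqrt{B\,(B+\min\{n,N/c\})}}.$$
No specification improves on this expression by more than a constant factor, even for a Gaussian kernel and norm bound 16. The upper bound uses a maximum-entropy specification that the user decompresses with her own data. It also covers arbitrary selector classes on finite domains and, with additional error terms, imperfectly separated tasks.

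## 1 Introduction

A learnware is a trained model together with a *specification*, which tells future users where the model works [Zhou, 2016]. Wu, Xu, Liu and Zhou [2020] proposed the reduced kernel mean embedding (RKME) for this role. Their *instance-recurrent* assumption says that the user's distribution is a mixture of the providers' distributions. The user draws mimic data from the specifications and trains a selector that picks a model for each input. When the selector's loss lies in the kernel's Hilbert space, they bound the risk by the errors of the models and the selector, plus
$$O(1/\sqrt M+1/\sqrt N).$$
Here $M$ is the number of points in a specification and $N$ is the number of unlabeled points.

This paper asks how far that guarantee can be improved by *any* specification. We measure size in bits, since one real number can encode a whole dataset. For $c$ providers, each with $n$ examples and $B$ bits, put
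$$\nu=\min\{n,N/c\},\qquad m_*=\min\Big\{n,\sqrt{B(B+\nu)}\Big\}.\tag{1}$$
For perfectly separated tasks, under the conditions below, the optimal excess risk is about $1/m_*$.

Uploading a raw subsample gives a rate of about $1/B$ [Daumé et al., 2012], so the interesting regime is $B<\nu$. There the two resources substitute for each other. Up to logarithms, error $\delta$ requires $1/\delta$ bits when $\nu=1/\delta$, but only $\delta^{-1/2}$ bits when $\nu=\delta^{-3/2}$. Polylogarithmically many suffice when $\nu$ is about $\delta^{-2}$. Wu et al. use the unlabeled points to estimate mixture weights. We use them to reconstruct the mimic data themselves.

We prove the following.

- **A lower bound for all specifications.** For all $c\ge2$, $n$, $N$ and $B$, there are perfectly separated instances with error-free models on which every scheme has average risk at least $10^{-4}/m_*$. The selector's losses have norm at most 16 for a Gaussian kernel in high dimension (Theorem 1).
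- **A nearly matching scheme.** Suppose that the input space and the family of selector regions are finite, and that their sizes, $c$ and $n$ are at most $e^D$. If some selector is perfect and $B\ge2400D^4$, the excess risk is $O(D^6/m_*)$ (Theorem 2). For kernel selectors with fixed norm and fixed $c$, the same holds in every dimension with $D=O(\log 2n)$ (Theorem 3). Both theorems also treat imperfect selectors.
- **Inaccessibility for short specifications.** Replacing one training example changes our specification with probability $O((B^3/n)^{1/4})$ (Theorem 4).

The results are information-theoretic, and the scheme is not computationally efficient. Section 2 collects tools, Section 3 presents the framework, Section 4 gives the proofs, and Section 5 discusses earlier work.

## 2 Background

This section records three standard tools. Logarithms are natural.

### 2.1 Hellinger Distance

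For discrete distributions let $H^2(\mu,\mu')=\sum_z(\sqrt{\mu(z)}-\sqrt{\mu'(z)})^2$. Then $H$ is a metric, $\mathrm{TV}\le H$, and $H^2\le\mathrm{KL}$. Two vectors of independent Poisson variables with means $(a_z)$ and $(a'_z)$ have $H^2\le\sum_z(\sqrt{a_z}-\sqrt{a'_z})^2$.

### 2.2 Relative Approximation

Let $\mathcal A$ be a family of at most $e^D$ sets, where $D\ge2$. For a *resolution* $\delta>0$, define the pseudometric
$$d_\delta(P,Q)=\max_{A\in\mathcal A}\left|\log\frac{P(A)+\delta}{Q(A)+\delta}\right|.$$

**Proposition 1.** *Let $\widehat P$ be the empirical distribution of $\ell\ge63D/\delta$ independent draws from $P$. With probability at least $1-e^{-5D}$, we have $d_\delta(P,\widehat P)\le6\sqrt{D/(\ell\delta)}$.*

*Proof.* Put $u=7D/(\ell\delta)\le1/9$. By Bernstein's inequality, except with probability $2e^{-6D}$, every $A\in\mathcal A$ satisfies
$$|\widehat P(A)-P(A)|\le\sqrt{2P(A)\delta u}+\tfrac23\delta u\le\sqrt u\,(P(A)+\delta).$$
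Now use $|\log(1+x)|\le2|x|$ for $|x|\le1/3$. ∎

### 2.3 Exponential Races

A *race* on a finite set consists of independent unit exponential variables $E_z$, one for each element. For a distribution $\mu$ of full support, the winner is $Z(\mu)=\arg\min_zE_z/\mu(z)$. It has law $\mu$, and the minimum is a unit exponential variable. The following properties are known in sharper forms [Li and Anantharam, 2021; Angel and Spinka, 2019].

**Proposition 2.** *Let $\mu,\mu'$ have full support, and let $Z=Z(\mu)$.*

*(a) With probability at least $1-1/e$, we have $E_Z\le e^{4\mathrm{KL}(\mu\|\mu')+5}\mu'(Z)$.*

*(b) $\Pr[Z(\mu)\ne Z(\mu')]\le2\,\mathrm{TV}(\mu,\mu')$.*

*Proof.* (a) The negative part of $\log(\mu(Z)/\mu'(Z))$ has mean at most 1, so its positive part has mean at most $\mathrm{KL}+1$. It therefore exceeds $4\mathrm{KL}+4$ with probability at most $1/4$. Also $E_Z/\mu(Z)>e$ with probability $e^{-e}$, and $1/4+e^{-e}<1/e$.

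(b) An element $z$ wins both races with probability
$$\Big(\sum_y\max\Big\{\frac{\mu(y)}{\mu(z)},\frac{\mu'(y)}{\mu'(z)}\Big\}\Big)^{-1}\ge\frac{\min\{\mu(z),\mu'(z)\}}{1+\mathrm{TV}}.$$
The sum over $z$ is at least $(1-\mathrm{TV})/(1+\mathrm{TV})\ge1-2\,\mathrm{TV}$. ∎

## 3 Framework

We formulate the problem and then describe the two phases of our scheme.

### 3.1 Problem Formulation

Provider $i\in[c]$ holds $n$ independent examples from a distribution $P_i$ on $\mathcal X$, labeled by a common rule $f$. She also has a model $\widehat f_i$ with
$$\mathcal L(P_i,f,\widehat f_i):=\mathbb E_{x\sim P_i}L(\widehat f_i(x),f(x))\le\epsilon,$$
where $L$ takes values in $[0,1]$. The user holds $N$ independent unlabeled points from $P_*=\sum_iw_iP_i$, with unknown weights $w$. All samples are independent.

In a **$B$-bit scheme**, each provider computes a $B$-bit specification from her own data, her model and a public random seed. The user sees the specifications, the models, the seed and her own sample, and outputs any predictor $\widehat f$. Expectations are over the samples and the seed. The *excess risk* is $\mathbb E\mathcal L(P_*,f,\widehat f)-\epsilon$.

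A *selector* is a map $g:\mathcal X\to[c]$, and its *regions* are the sets $g^{-1}(i)$. It is *$\alpha$-accurate* if $P_i(g\ne i)\le\alpha$ for every $i$. We consider two assumptions.

**Kernel assumption.** A public continuous kernel $k$ on $\mathcal X\subseteq\mathbb R^d$ satisfies $k(x,x)\le1$. Its Hilbert space $\mathcal H_k$ contains unknown functions $h_1,\dots,h_c$ of norm at most $R$, where $R\ge1$, such that
$$P_i\Big(h_i\ge1+\max_{j\ne i}h_j\Big)\ge1-\alpha\quad\text{for every }i.$$

**Finite assumption.** The set $\mathcal X$ is finite, and some $\alpha$-accurate selector has all its regions in a public family $\mathcal S$.

The kernel assumption holds if the losses $\mathbf 1[g(\cdot)\ne i]$ of an $\alpha$-accurate selector have norm at most $R$: take $h_i=-\mathbf 1[g(\cdot)\ne i]$. This is the condition of Wu et al. for the zero-one selector loss, with one difference. We require accuracy for each provider, whereas they average over $w$.

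### 3.2 Upload Phase

We describe the scheme under the finite assumption. Section 4.3 reduces the kernel case to it.

Let $D\ge2$ be an integer with $|\mathcal X|,|\mathcal S|,c,n\le e^D$, and suppose $B\ge2400D^4$. Let $\mathcal A$ consist of the complements of the sets in $\mathcal S$. Fix $\theta\in(0,1]$ and put
$$\tau=\theta/16,\qquad\Lambda=D/\tau,\qquad b=\lfloor B/(10D^2)\rfloor\ge240D^2.$$
Let $K$ be a sufficiently large constant depending only on $\theta$.

The empirical distributions of two samples from the same source can have disjoint supports, so one is a poor guide for coding the other. We therefore replace each by a smoother distribution. The *surrogate* $Q_\delta[P]$ is the distribution on $\mathcal X$ that minimizes
$$\sum_xQ(x)\log Q(x)+e^{-D}\sum_{A\in\mathcal A}\ \sum_{\lambda=\pm\Lambda}\left(\frac{Q(A)+\delta}{P(A)+\delta}\right)^{\lambda}.\tag{2}$$
The objective is strictly convex. Its minimizer has full support because $q\log q$ has slope $-\infty$ at zero.

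> **Algorithm 1: Specification Construction**
>
> Let $\widehat P_i$ be the provider's empirical distribution. For every $\delta\in\{1/2,1/4,\dots\}$ with
> $$\delta\ge\delta_0:=KD^3\Big(\frac1n+\frac1{\sqrt{b(b+n)}}\Big),$$
> do the following.
>
> 1. Set $m=\lceil63D/(\tau^2\delta)\rceil$.
> 2. In each of $5D$ public races on $\mathcal X^m$, find the winner for $Q_\delta[\widehat P_i]^{\otimes m}$.
> 3. Upload the hash of each winner under a public uniformly random function $\mathcal X^m\to\{0,1\}^b$.

All races and hash functions are independent. There are at most $2D$ resolutions, so the specification has at most $10D^2b\le B$ bits. The provider needs no knowledge of $N$, $w$ or $\alpha$.

### 3.3 Deployment Phase

The user does not know which of her points came from which provider, so she forms a set $\mathcal C$ of guesses. Put $s=\lfloor b/(40D)\rfloor\ge5D$. For each $S\in\mathcal S$ and $1\le\ell\le n$, she takes her first $\ell$ points in $S$, if there are that many. She replaces at most $s$ of them by points of $\mathcal X$ in every possible way, and puts the resulting empirical distributions into $\mathcal C$. Thus
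$$|\mathcal C|\le|\mathcal S|\,n\,(n|\mathcal X|)^s\le e^{2D(s+1)}\le e^{b/10}.\tag{3}$$

> **Algorithm 2: Deployment Procedure**
>
> 1. For each race, with its resolution $\delta$, list all $z\in\mathcal X^m$ such that $E_z\le e^{b/4}Q^{\otimes m}(z)$ for some admissible $Q$. The admissible $Q$ are the uniform distribution and the surrogates $Q_\delta[P']$ with $P'\in\mathcal C$.
> 2. If a listed element has the uploaded hash, *accept* the first such element.
> 3. For provider $i$, let $\widehat\delta_i$ be the smallest resolution with an accepted element, and let $\widetilde P_i$ be the empirical distribution of one such element. This is her *mimic sample*. If there is none, put $\widehat\delta_i=1$.
> 4. Among selectors with regions in $\mathcal S$, choose $\widehat g$ to minimize
> $$\max_i\big[\widetilde P_i(g\ne i)-(e^{4\tau}-1)\widehat\delta_i\big].$$
> The maximum is over providers with a mimic sample. If there are none, choose any selector.
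> 5. Predict $\widehat f(x)=\widehat f_{\widehat g(x)}(x)$.

## 4 Theory

We prove the lower bound first and then analyze the scheme.

### 4.1 Lower Bound

In the hard instance, one provider occupies a row of a grid and another occupies a column. Neither knows where they cross. Each must therefore describe every cell well enough for the user to finish the job. The next lemma measures the cost of doing so.

**Lemma 1 (One provider).** *Let $(t_j,V_j)$, $j\in[G]$, be i.i.d. discrete pairs, with $t_j$ uniform on $\{0,\dots,T\}$ and $T\ge1$. Suppose the laws $\psi_t$ of $V_j$ given $t_j=t$ satisfy $\mathrm{TV}(\psi_t,\psi_{t+1})\le1/2$. Let the pair of vectors $(U,W)$ be either $(t,V)$ or $(V,t)$, and let $\Phi$ be a randomized $B$-bit function of $U$. Write $\Pi_t^j$ for the law of $(\Phi,W_{-j})$ given $t_j=t$, where $W_{-j}$ omits coordinate $j$. Then*
$$\frac1G\sum_jH^2(\Pi_0^j,\Pi_T^j)\le\frac{16T^2B}{G}.$$

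*Proof.* Put $O_j=(\Phi,W_{-j})$, and let $\Gamma_v^j$ be its law given $V_j=v$. The $U_j$ are independent given $W$, and $W_{-j}$ is independent of $(U_j,W_j)$. Hence
$$B\ge I(\Phi;U\mid W)\ge\sum_jI(\Phi;U_j\mid W)=\sum_jI(O_j;U_j\mid W_j).$$
Given $U_j$, the variables $O_j$ and $W_j$ are independent. So the $j$th term equals
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(O_j\mid U_j)\,\|\,\mathrm{law}(O_j\mid W_j)\big).$$
Since $H$ is symmetric, this is at least $\mathbb EH^2(\Pi_{t_j}^j,\Gamma_{V_j}^j)$ for both choices of $(U,W)$.

Fix $j$, drop the superscript, and put $e_t=\sum_v\psi_t(v)H^2(\Pi_t,\Gamma_v)$. For every $v$,
$$H^2(\Pi_t,\Pi_{t+1})\le2H^2(\Pi_t,\Gamma_v)+2H^2(\Pi_{t+1},\Gamma_v).$$
Sum this with weights $\min\{\psi_t(v),\psi_{t+1}(v)\}$, whose total is at least $1/2$. We get $H^2(\Pi_t,\Pi_{t+1})\le4(e_t+e_{t+1})$. By the triangle and Cauchy–Schwarz inequalities,
$$H^2(\Pi_0,\Pi_T)\le8T\sum_{t=0}^Te_t\le16T^2\,\mathbb EH^2(\Pi_{t_j},\Gamma_{V_j}).$$
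Summing over $j$ proves the lemma. ∎

**Theorem 1 (Lower bound).** *Let $c\ge2$, $n,B\ge1$ and $N\ge0$. There are a finite Euclidean set $\mathcal X$, a Gaussian kernel, a family $\mathcal S$ and a distribution over binary classification instances with the following properties.*

1. *Both $\log|\mathcal X|$ and $\log|\mathcal S|$ are $O(\log(cn))$.*
2. *Every instance has $\epsilon=0$ and a $0$-accurate selector with regions in $\mathcal S$, whose losses have $\mathcal H_k$-norm at most 16.*
3. *Every $B$-bit scheme has average zero-one risk at least $10^{-4}/m_*$.*

*Proof.* **The instances.** Put
$$G=\lceil1024m_*\rceil,\qquad T=1+\big\lfloor4\sqrt{30\nu/G}\big\rfloor,\qquad\mathcal X=[\lceil c/2\rceil]\times[G]\times[G]\times\{0,1\}.$$
The coordinates are a grid, a row, a column and a side. A *cell* consists of the two points that share the first three coordinates.

Give weight $1/c'$ to each of the first $c'=2\lfloor c/2\rfloor\ge2c/3$ providers, and place two of them in each grid. If $c$ is odd, the last provider has weight zero and is uniform on a grid of her own.

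For each pair independently, draw a uniform row $a$, a uniform column $a'$ and a uniform bit $\sigma$. The row provider puts mass $1/G$ on each cell $(a,j)$, with a fraction $\sin^2(\pi t_j/(2T))$ of it on side 1. The levels $t_j$ are independent and uniform on $\{0,\dots,T\}$, except that $t_{a'}=\sigma T$. The column provider is defined in the same way on column $a'$, with independent levels, except that her level in the shared cell $(a,a')$ is $(1-\sigma)T$.

In the shared cell, the row provider thus occupies side $\sigma$ and the column provider occupies side $1-\sigma$. The mixture $P_*$ is uniform on that cell for both values of $\sigma$.

The row provider's region is her row without side $1-\sigma$ of the shared cell. The column provider's region is the rest of the grid. An unpaired provider's region is her whole grid. Let $\mathcal S$ contain all sets of these forms, so $|\mathcal S|\le3|\mathcal X|$. Since $G\le1025n$, property 1 follows. Let $f$ be 0 on the row providers' regions and 1 elsewhere. Each provider has a constant model with zero error.

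**The kernel.** Encode each coordinate by a standard basis vector, and take $k(x,x')=2^{-\|x-x'\|^2/2}$. This is a product of four kernels of the form $\frac12+\frac12\mathbf 1[u=u']$. For each factor, the constant 1 and every point indicator have norm at most $\sqrt2$. So any set obtained by fixing some coordinates has an indicator of norm at most 4. Each region indicator is a signed sum of at most three such indicators, and each selector loss is a signed sum of at most four. This proves property 2.

**The risk.** Fix a pair. We claim that a fresh point in its shared cell is misclassified with probability at least $1/8$. The shared cells have total mass $1/G$, so the claim gives risk at least $1/(8G)\ge10^{-4}/m_*$.

Reveal $a$, $a'$ and everything about the other grids, and condition on the seed. The side of the fresh point is independent of $\sigma$, so predicting its label amounts to guessing $\sigma$. The error probability is therefore at least $(1-\Delta)/2$. Here $\Delta$ is the total variation distance between the user's observations under the two values of $\sigma$, averaged over $a,a'$.

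Suppose first that $m_*=n$. The observations depend on $\sigma$ only when one of the two providers samples the shared cell. Hence $\Delta\le2n/G$, and the claim follows.

Otherwise $G\ge1024\sqrt{B(B+\nu)}$. We modify the experiment in one of two ways.

- If $N/c\le n$, give the user a Poisson number of points with mean $20N$, and tell each provider her own levels.
- If $N/c>n$, give each of the two providers a Poisson number of points with mean $20n$, and tell the user all levels outside the shared cell. These determine $P_*$.

The original scheme runs on initial segments of the enlarged samples, and acts arbitrarily if one is too short. By Chebyshev's inequality, this happens with probability at most $2\cdot20/361<1/8$. It therefore suffices to show $\Delta\le1/2$ in the modified experiment.

In an unshared cell at level $t$, the Poisson sample has independent counts $V$ on the two sides, with means
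$$\beta\cos^2\frac{\pi t}{2T}\quad\text{and}\quad\beta\sin^2\frac{\pi t}{2T}.$$
Here $\beta=20N/(c'G)$ in the first case and $\beta=20n/G$ in the second. In the second case the same formula describes each provider's own counts in the shared cell. In both cases $\beta\le30\nu/G$, so Section 2.1 gives $\mathrm{TV}(\psi_t,\psi_{t+1})\le\pi\sqrt\beta/(2T)\le1/2$.

Fix $a$. The row provider's specification is a randomized function of her levels in the first case, and of her counts in the second. This function does not depend on $a'$. Apply Lemma 1 with $(U,W)=(t,V)$ or $(V,t)$, respectively. Given $a'$ and $\sigma$, her specification and the user's information about the rest of the row have joint law $\Pi_{\sigma T}^{a'}$. Since $T^2\le2+960\nu/G$,
$$\mathbb E_{a'}H^2(\Pi_0^{a'},\Pi_T^{a'})\le\frac{32B}G+\frac{15360\,\nu B}{G^2}\le\frac1{16}.$$
The average total variation distance is thus at most $1/4$. The same holds for the column provider.

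Given $a,a',\sigma$, these two parts of the user's observations are independent. The rest can be generated from them without knowing $\sigma$. Hence $\Delta\le1/2$. ∎

### 4.2 Upper Bound

The analysis of Algorithms 1 and 2 has four steps:

1. The surrogate is accurate and stable.
2. Every accepted mimic sample is accurate.
3. A mimic sample is accepted at a fine resolution.
4. The resulting selector has small error.

Below, $C$ denotes constants that depend only on $\theta$.

**Lemma 2 (Stable surrogate).** *For all distributions $P,P'$ on $\mathcal X$:*

*(a) $d_\delta(P,Q_\delta[P])\le2\tau$.*

*(b) If $\rho:=d_\delta(P,P')\le1/\Lambda$, then $\mathrm{KL}(Q_\delta[P]\,\|\,Q_\delta[P'])\le16D\Lambda^2\rho^2$.*

*Proof.* Write $Q=Q_\delta[P]$, $q_A=Q(A)+\delta$ and $p_A=P(A)+\delta$, with primes for the quantities belonging to $P'$. Objective (2) is at most 2 at $P$, and its first term is always at least $-D$. Therefore
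$$e^{-D}\sum_{A,\lambda}(q_A/p_A)^\lambda\le D+2\le2D.\tag{4}$$
Each $(q_A/p_A)^{\pm\Lambda}$ is then at most $e^{2D}$, which proves (a).

For (b), optimality says that
$$\log Q(x)+e^{-D}\sum_{A\ni x}\sum_\lambda\lambda q_A^{\lambda-1}p_A^{-\lambda}$$
does not depend on $x$. Subtract the corresponding expression for $Q'$, multiply by $Q(x)-Q'(x)$, and sum over $x$. With $u_A=\log(q_A/q'_A)$ and $v_A=\log(p_A/p'_A)$, this gives
$$\mathrm{KL}(Q\|Q')+\mathrm{KL}(Q'\|Q)=e^{-D}\sum_{A,\lambda}\Big(\frac{q_A}{p_A}\Big)^\lambda\Big[-\lambda\big(1-e^{-u_A}\big)\big(1-e^{\lambda v_A-(\lambda-1)u_A}\big)\Big].$$

Since $\lambda(\lambda-1)>0$, the bracket is positive only when $u_A$ lies strictly between $0$ and $\lambda v_A/(\lambda-1)$. In that case
$$|u_A|\le2\rho\le1,\qquad|\lambda v_A-(\lambda-1)u_A|\le\Lambda\rho\le1.$$
Using $|1-e^z|\le2|z|$ for $|z|\le1$, every bracket is at most $8\Lambda^2\rho^2$. Now apply (4). ∎

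The quadratic dependence on $\rho$ explains the rate. Ignoring powers of $D$, two samples of size $\ell$ have $\rho^2\approx1/(\ell\delta)$. Coding $1/\delta$ draws from one surrogate with the help of the other then costs about $1/(\ell\delta^2)$ bits.

**Lemma 3 (Accuracy of mimic samples).** *With probability at least $1-1/n$, every provider with a mimic sample satisfies $d_{\widehat\delta_i}(P_i,\widetilde P_i)\le4\tau$.*

*Proof.* The races are independent of $\mathcal C$. By (3), each list has expected size at most $e^{b/4}(1+e^{b/10})$. The hash function is independent of the list and the winner. So a listed element other than the winner has the uploaded hash with probability at most $2e^{0.35b}2^{-b}\le e^{-5D}$.

At each resolution, Proposition 1 gives $d_\delta(P_i,\widehat P_i)\le\tau$, because $n\delta\ge KD^3$. It also places the empirical distribution of each winner within $\tau$ of $Q_\delta[\widehat P_i]$. Each of these statements fails with probability at most $e^{-5D}$.

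There are at most $21cD^2$ events in all, and $21cD^2e^{-5D}\le e^{-D}\le1/n$. Outside them, Lemma 2(a) and the triangle inequality give the claim. ∎

Let $S_i$ be the regions of an $\alpha$-accurate selector from the finite assumption. For $w_i>0$ and $\alpha\le1/2$, define
$$\kappa_i=\mathrm{TV}\big(P_*(\cdot\mid S_i),P_i\big),\qquad\ell_i=\Big\lfloor\min\Big\{n,\frac{Nw_i}4,\frac s{8\kappa_i}\Big\}\Big\rfloor,$$
where $s/0=\infty$. If $\alpha>1/2$, put $\ell_i=0$. In both cases let
$$\delta_i=KD^3\Big(\frac1n+\frac1{\sqrt{b(b+\ell_i)}}\Big)\ge\delta_0.$$

**Lemma 4 (Resolution of mimic samples).** *With probability at least $1-1/n$, we have $\widehat\delta_i\le2\delta_i$ for every $i$ with $w_i>0$.*

*Proof.* In this proof, $C$ does not depend on $K$. Fix $i$. We may assume $\delta_i\le1/2$, so Algorithm 1 uses a resolution $\delta\in[\delta_i,2\delta_i)$. We look for an admissible $Q$ with
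$$m\,\mathrm{KL}(Q_\delta[\widehat P_i]\,\|\,Q)\le b/20.\tag{5}$$
Given such a $Q$, Proposition 2(a) puts each race's winner on its list with probability at least $1-1/e$, since $b/5+5\le b/4$. The $5D$ races are independent of each other and of the samples, so they all fail with probability at most $e^{-5D}$.

If $\ell_i\le b$, take $Q$ uniform. The left side of (5) is at most $mD\le CD^2/\delta\le Cb/K$, which suffices for large $K$.

Now let $\ell_i>b$. The expected number of the user's points in $S_i$ is at least $Nw_i/2\ge2\ell_i$. By Chernoff's bound, there are at least $\ell_i$ of them except with probability $e^{-b/4}$.

For the analysis, extend her sample to an infinite sequence. Its first $\ell_i$ points in $S_i$ are independent draws from $P_*(\cdot\mid S_i)$. Couple them optimally, one by one, with independent draws from $P_i$. The number of disagreements is binomial with mean at most $s/8$. It exceeds $s$ with probability at most $(e/8)^s\le e^{-5D}$. Outside these two events, the empirical distribution $P'$ of the coupled draws belongs to $\mathcal C$.

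Since $\ell_i>b$, we have
$$\ell_i\delta\ge KD^3/\sqrt2,\qquad\ell_i\delta^2\ge K^2D^6/(2b).$$
Apply Proposition 1 to both $P'$ and $\widehat P_i$, recalling that $n\ge\ell_i$. For large $K$,
$$d_\delta(\widehat P_i,P')\le12\sqrt{D/(\ell_i\delta)}\le1/\Lambda.$$
Take $Q=Q_\delta[P']$. By Lemma 2(b), the left side of (5) is at most $CD^5/(\ell_i\delta^2)\le Cb/K^2$, which again suffices.

The total failure probability is at most $5ce^{-5D}\le1/n$. ∎

**Theorem 2 (Finite bound).** *Suppose the finite assumption holds, $|\mathcal X|,|\mathcal S|,c,n\le e^D$ for an integer $D\ge2$, and $B\ge2400D^4$. For every $\theta\in(0,1]$, Algorithms 1 and 2 satisfy*
$$\mathbb E\,\mathcal L(P_*,f,\widehat f)\le\epsilon+(1+\theta)\alpha+CD^6\Big(\frac1{m_*}+\frac{\sqrt\alpha}B\Big),\tag{6}$$
*where $C$ depends only on $\theta$.*

*Proof.* Work on the events of Lemmas 3 and 4, whose failure adds at most $2/n$ to the risk. By Lemma 3, the $\alpha$-accurate selector has objective at most $e^{4\tau}\alpha$ in step 4. Hence so does $\widehat g$. For every provider with a mimic sample, this means
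$$\widetilde P_i(\widehat g\ne i)+\widehat\delta_i\le e^{4\tau}(\alpha+\widehat\delta_i).$$
A second use of Lemma 3 gives $P_i(\widehat g\ne i)\le e^{8\tau}(\alpha+\widehat\delta_i)$. This also holds for the other providers, since they have $\widehat\delta_i=1$. The loss is at most 1 and $e^{8\tau}\le1+\theta$, so
$$\mathcal L(P_*,f,\widehat f)\le\epsilon+\sum_iw_iP_i(\widehat g\ne i)\le\epsilon+(1+\theta)\alpha+4\sum_iw_i\delta_i.$$

It remains to bound the last sum, taken over $w_i>0$. We use $b\ge B/(20D^2)$ and $s\ge b/(80D)$. If $\alpha>1/2$, then $\delta_i=KD^3(1/n+1/b)$, and (6) follows.

Let $\alpha\le1/2$, and put $\alpha_i=\sum_{j\ne i}w_jP_j(S_i)$. The regions are disjoint, so $\sum_i\alpha_i\le\alpha$. Since $P_*(S_i)\ge w_i/2$, comparing both distributions with $P_i(\cdot\mid S_i)$ gives $\kappa_i\le\alpha+2\alpha_i/w_i$. Thus $\sum_iw_i\sqrt{\kappa_i}\le\sqrt{3\alpha}$. Moreover,
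$$\frac1{\sqrt{b+\ell_i}}\le\sqrt2\left(\frac1{\sqrt{b+n}}+\frac1{\sqrt{b+Nw_i/4}}+\sqrt{\frac{8\kappa_i}s}\right).$$
The function $w\mapsto w/\sqrt{b+Nw/4}$ is concave, so
$$\sum_i\frac{w_i}{\sqrt{b+Nw_i/4}}\le\frac1{\sqrt{b+N/(4c)}}.$$
Combining these estimates,
$$\sum_iw_i\delta_i\le CD^3\left(\frac1n+\frac1{\sqrt{b(b+\nu)}}+\frac{\sqrt{D\alpha}}b\right)\le CD^6\Big(\frac1{m_*}+\frac{\sqrt\alpha}B\Big).\qquad∎$$

### 4.3 Kernel Selectors

Random projection preserves margins [Arriaga and Vempala, 2006]. This removes the dependence on the input space.

**Theorem 3 (Kernel bound).** *Suppose the kernel assumption holds. Let $D=\lceil C_0cR^2\log(2R)\log(2cn)\rceil$, where $C_0$ is a large absolute constant. If $B\ge2400D^4$, then for every $\theta\in(0,1]$ some $B$-bit scheme satisfies (6).*

*Proof.* The space $\mathcal H_k$ is separable. Use the public seed to draw a matrix $\Gamma$ with $J$ rows and independent $\mathcal N(0,1/J)$ entries, its columns indexed by an orthonormal basis. For each fixed $h$, the series $\Gamma h$ converges almost surely. The chi-square tail bound and polarization give, for $0<\xi<1$,
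$$\Pr\big[|\langle\Gamma h,\Gamma h'\rangle-\langle h,h'\rangle|>\xi\|h\|\|h'\|\big]\le4e^{-J\xi^2/8}.$$

Write $k_x=k(x,\cdot)$. Call $x$ *good* if, for all $j$,
$$\|\Gamma k_x\|\le2,\qquad\|\Gamma h_j\|\le2R,\qquad|\langle\Gamma h_j,\Gamma k_x\rangle-h_j(x)|\le1/8.$$
Take $\xi=1/(8R)$ and $J=O(R^2\log(2cn))$ large enough. Then $\zeta=\sum_iP_i(x\text{ is not good})$ has $\mathbb E\zeta\le n^{-2}$.

Choose $1/(32R)$-nets $\mathcal V$ and $\mathcal U$ of the balls of radii $2$ and $2R$ in $\mathbb R^J$, each of size at most $(1+128R^2)^J$. Round $\Gamma k_x$ to its nearest point $v(x)\in\mathcal V$, using a default point if the series diverges. Round $\Gamma h_j$ to its nearest point $u_j\in\mathcal U$. For good $x$, we have $|\langle u_j,v(x)\rangle-h_j(x)|\le1/4$.

The selector $v\mapsto\arg\max_j\langle u_j,v\rangle$, with ties broken by index, is therefore $(\alpha+\zeta)$-accurate for the images of the $P_i$. Selectors of this form have at most $c|\mathcal U|^c\le e^D$ regions in total.

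All parties apply the public map $x\mapsto v(x)$ and run Algorithms 1 and 2 on $\mathcal V$. Apply Theorem 2 conditionally on $\Gamma$, and use $\mathbb E\sqrt{\alpha+\zeta}\le\sqrt\alpha+1/n$. ∎

Theorems 1 and 3 together determine the rate.

**Corollary 1.** *Fix $c\ge2$ and $R\ge16$, and let $\alpha=0$. There is a constant $C_{c,R}$ such that, whenever $B\ge C_{c,R}\log^4(2n)$, the minimax excess risk under the kernel assumption, in the worst case over input spaces and kernels, lies between*
$$\frac{10^{-4}}{m_*}\qquad\text{and}\qquad\frac{C_{c,R}\log^6(2n)}{m_*}.$$

Under the finite assumption with $\alpha=0$ and $D$ a large multiple of $\log(cn)$, Theorems 1 and 2 also match in their dependence on $c$, up to logarithms.

### 4.4 Inaccessibility

The stability that permits decompression also limits what a specification reveals.

**Theorem 4 (Inaccessibility).** *Run the upload phase of Theorem 2 or 3, with the same seed, on two fixed datasets of size $n$ that differ in one example. The specifications differ with probability at most $C(B^3/n)^{1/4}$.*

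*Proof.* We may assume $B\le n$. At resolution $\delta$, the two empirical distributions satisfy $d_\delta\le1/(n\delta)\le1/\Lambda$. By Lemma 2(b), the $m$-fold products of their surrogates have divergence at most $CD^4/(n^2\delta^3)$. By Proposition 2(b), a race has different winners with probability at most $CD^2/(n\delta^{3/2})$. Summing over the races and the geometric sequence of resolutions gives at most
$$\frac{CD^3}{n\delta_0^{3/2}}\le\frac{C\,(b(b+n))^{3/4}}n\le C(B^3/n)^{1/4}.\qquad∎$$

The same quantity bounds the advantage of any test that tries to tell the two datasets apart from the specification and the seed. The theorem says nothing about leakage through the uploaded model.

## 5 Related Work

After Wu et al. [2020], RKME was extended to tasks with an unseen component [Zhang et al., 2021], and its protection of training data was analyzed by Lei et al. [2024]. Those results concern one particular specification. We know of no earlier determination of the tradeoff between specification length and unlabeled data for instance-recurrent reuse.

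In distributed classification, Daumé et al. [2012] observed that sending $\widetilde O(1/\delta)$ random examples gives error $\delta$ for a class of bounded VC dimension. Kane et al. [2019] proved tradeoffs between rounds and communication for half-planes. Neither model has a third party with unlabeled data. Theorem 2 improves polynomially on the subsampling rate when $\nu$ is polynomially larger than $B$. Andoni et al. [2019] found that extra samples reduce communication in a different problem, two-party distribution testing. Kimchi Shoshani et al. [2026] transmit labels for a reference set held by the receiver. Their sender knows that set, whereas our providers never see the user's points.

Several of our techniques have clear ancestors. The direct sum and the chain of Hellinger distances in Lemma 1 adapt the gap-$\ell_\infty$ argument of Bar-Yossef et al. [2004]. When $\nu=n$, that lemma concerns information about a sample beyond its population. Feldman et al. [2025, 2026] prove lower bounds on this quantity for other problems, also inversely proportional to the sample size.

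Decoding with side information goes back to Wyner and Ziv [1976], and our combination of sampling and hashing follows Braverman and Rao [2011] and Li and Anantharam [2021]. Bun et al. [2023] use correlated sampling to turn distributional stability into identical outputs. Regularized maximum entropy is studied by Dudík et al. [2007], and Zhang [2026] derives stability of an entropy-regularized model from a symmetrized divergence identity. The new ingredients here are the crossing construction, the relative-error surrogate of Lemma 2, and its decoding from an unlabeled mixture.

## 6 Conclusion

For perfectly separated tasks and specifications of at least polylogarithmic length, we have determined the best worst-case risk of instance-recurrent reuse up to logarithmic factors, with the kernel norm and the number of providers fixed. When $B\le\nu$, a $B$-bit specification is worth about $\sqrt{B\nu}$ labeled examples. The lower bound applies to every specification, including an RKME stored in $B$ bits.

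We have not determined the optimal dependence on $D$ or $R$, or whether the term $\sqrt\alpha/B$ is necessary. It is also open which selector classes admit an efficient scheme with the same rate.
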